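\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Null}{\mathcal{N}(\Phi)}
\newcommand{\M}{M_{d_1\times d_2}}
\newcommand{\nb}{\overline{n}}

\title{A Short Proof of Superlinear Convergence for\\
Harmonic Mean Iteratively Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of K\"ummerle and Sigl that harmonic mean
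iteratively reweighted least squares (\texttt{HM-IRLS}) converges locally with
order $2-p$ to a low-rank matrix under a Schatten-$p$ null space property.
The proof makes three simplifications. First, the identity
$X_0=X_0X_0^\dagger X_0$ replaces the block decomposition of the ground truth
and the perturbation theory of singular subspaces. Secondly, cutting the error
into L-shaped pieces of rank at most two reduces the estimate of the weighted
norm to the scalar H\"older inequality. Thirdly, one invariant covers both
branches of the update of the smoothing parameter. We obtain the full
statement, in both norms and for rectangular complex matrices, with a smaller
constant that does not involve the condition number.
\end{abstract}

\section{Introduction}

Low-rank matrix recovery asks for a matrix $X_0\in\C^{d_1\times d_2}$ of small
rank $r$, given $m<d_1d_2$ linear measurements $Y=\Phi(X_0)$. A common approach
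replaces the rank by a Schatten-$p$ quasi-norm and considers
\begin{equation}\label{eq:Sp}
\min_X\ \|X\|_{S_p}^p\quad\text{subject to}\quad\Phi(X)=Y,\qquad 0<p\le1 .
\end{equation}
Iteratively reweighted least squares (IRLS) methods approach such problems
through a sequence of quadratic ones. For sparse vectors, Daubechies, DeVore,
Fornasier \& G\"unt\"urk \cite{DDFG} proved that IRLS converges locally with
order $2-p$. The first matrix versions, by Fornasier, Rauhut \& Ward \cite{FRW}
and Mohan \& Fazel \cite{MF}, put weights on one side of the matrix only.
K\"ummerle \& Sigl \cite{KS} took the harmonic mean of the left and right
weights. Their main theorem \cite[Theorem~11]{KS} says that the resulting
algorithm, \texttt{HM-IRLS}, attains the order $2-p$ of the vector case.

\subsection{Contribution of this paper}

We prove this theorem again by a shorter and more elementary argument. As in
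\cite{DDFG,KS}, the starting point is the optimality condition of the least
squares step. If $\W$ is the current weight operator and $\eta'$ is the next
error, it gives
\[
\langle\eta',\W(\eta')\rangle\le\|\W(X_0)\|_F\,\|\eta'\|_F .
\]
What remains is to bound the left side from below, to bound $\|\W(X_0)\|_F$
from above, and to show that the smoothing parameter does not become too small
relative to the error. We do each of these in a few lines. No result of
\cite{KS} is used. Apart from basic linear algebra and H\"older's inequality
for finite sums, we need two classical singular value inequalities, both of
which the original proof also needs.

The argument gives somewhat more than the original statement. The constant in
the rate does not depend on the condition number of $X_0$, one of the two
closeness assumptions is dropped, and the null space constant may be any
positive number.

\subsection{Outline}

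Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:algorithm}
recalls the algorithm. In Section~\ref{sec:results} we state the theorem and
compare it with earlier work. Section~\ref{sec:analysis} contains the whole
proof. For completeness, the appendix recalls why the two classical
inequalities hold.

\section{Notation and background}\label{sec:notation}

Throughout, $0<p\le1$, $\M=\C^{d_1\times d_2}$ and $d=\min(d_1,d_2)$. The null
space of a linear map $\Phi:\M\to\C^m$ is $\Null$. The singular values of
$Z\in\M$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\dots$, with $\sigma_i(Z)=0$ for
$i>d$. We write
\[
\|Z\|_{S_\infty}=\sigma_1(Z),\qquad
\|Z\|_{S_p}^p=\sum_i\sigma_i(Z)^p,\qquad
\beta_k(Z)=\sum_{i>k}\sigma_i(Z)^p .
\]
The Frobenius norm $\|\cdot\|_F$ comes from the inner product
$\langle A,B\rangle=\tr(A^*B)$. If $Z$ has rank $r\ge1$, its Moore--Penrose
inverse $Z^\dagger$ satisfies $ZZ^\dagger Z=Z$ and
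$\|Z^\dagger\|_{S_\infty}=1/\sigma_r(Z)$.

The two classical facts are Weyl's inequality, in the form
\begin{equation}\label{eq:weyl}
\rank(A-B)\le k\quad\Longrightarrow\quad
\sigma_{i+k}(A)\le\sigma_i(B)\quad\text{for all }i\ge1,
\end{equation}
and the $p$-triangle inequality of McCarthy and Rotfel'd,
\begin{equation}\label{eq:triangle}
\|A+B\|_{S_p}^p\le\|A\|_{S_p}^p+\|B\|_{S_p}^p .
\end{equation}
Both hold for all $A,B\in\M$; see \cite{Bhatia,McCarthy} or
Appendix~\ref{app}.

\section{The harmonic mean IRLS algorithm}\label{sec:algorithm}

Let $X=U\Sigma V^*\in\M$ be a singular value decomposition with unitary $U$
and $V$, and let $\epsilon>0$. The \emph{smoothed singular values}
\[
s_i=\big(\sigma_i(X)^2+\epsilon^2\big)^{1/2},\qquad i\ge1,
\]
are non-increasing and at least $\epsilon$. For $t=1,2$, let
$\overline\Sigma_t=\diag(s_1,\dots,s_d,0,\dots,0)$, of size $d_t\times d_t$.
The \emph{harmonic mean weight operator} $\W=\W_{X,\epsilon}$ of
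\cite[Section~3]{KS} is the inverse of
\[
Z\longmapsto\tfrac12\Big(U\overline\Sigma_1^{\,2-p}U^*Z
+ZV\overline\Sigma_2^{\,2-p}V^*\Big).
\]
In other words, $\W$ multiplies the $(i,j)$ entry of $U^*ZV$ by
\[
H_{ij}=\frac{2}{\mathbf 1_{\{i\le d\}}s_i^{2-p}+\mathbf 1_{\{j\le d\}}s_j^{2-p}} .
\]
Since $\min(i,j)\le d$, the larger summand in the denominator is
$s_{\min(i,j)}^{2-p}$. Therefore
\begin{equation}\label{eq:H}
s_{\min(i,j)}^{p-2}\le H_{ij}\le2\,s_{\min(i,j)}^{p-2}.
\end{equation}
In particular, $\W$ is self-adjoint and positive definite.

Given $\Phi$, $Y$, a rank $r$ and the exponent $p$, the algorithm
\texttt{HM-IRLS} starts with $\epsilon^{(0)}=1$ and $\W^{(0)}=\mathrm{Id}$ and
computes, for $n=0,1,2,\dots$,
\begin{align}
X^{(n+1)}&=\argmin_{\Phi(X)=Y}\ \langle X,\W^{(n)}(X)\rangle,\label{eq:X}\\
\epsilon^{(n+1)}&=\min\big(\epsilon^{(n)},\sigma_{r+1}(X^{(n+1)})\big),
\label{eq:eps}\\
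\W^{(n+1)}&=\W_{X^{(n+1)},\epsilon^{(n+1)}} .\notag
\end{align}
If $\epsilon^{(n)}=0$, the weights are no longer defined and the algorithm
stops. As in \cite{DDFG}, we then continue both sequences as constants.

\section{Convergence results}\label{sec:results}

The assumption on the measurements is that of \cite[Definition~4]{KS}, except
that we do not require $\gamma\le1$.

\begin{definition}[Strong Schatten-$p$ null space property]
The map $\Phi$ has the \emph{strong Schatten-$p$ null space property} (NSP) of
order $k$ with constant $\gamma>0$ if every nonzero $Z\in\Null$ satisfies
\[
\Big(\sum_{i=1}^k\sigma_i(Z)^2\Big)^{p/2}<\frac{\gamma}{k^{1-p/2}}\,\beta_k(Z).
\]
\end{definition}

\subsection{Locally superlinear convergence rate}

\begin{theorem}\label{thm:main}
Let $0<p\le1$ and $1\le r\le d/2$. Suppose that $\Phi$ has the strong
Schatten-$p$ NSP of order $2r$ with constant $\gamma>0$, and that
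$Y=\Phi(X_0)$ with $\rank(X_0)=r$. Write $\eta^{(n)}=X^{(n)}-X_0$ for the
errors of \texttt{HM-IRLS} with input $\Phi,Y,r,p$, and put
\begin{equation}\label{eq:nu}
\nu=8^p(1+\gamma)^{2+p}\Big(\gamma(2+\gamma)\frac{d-r}{r}\Big)^{2-p}
r^{p/2}\,\sigma_r(X_0)^{p(p-1)} .
\end{equation}
If some iteration $\nb\ge1$ satisfies
\begin{equation}\label{eq:start}
\epsilon^{(\nb)}=\sigma_{r+1}(X^{(\nb)})\qquad\text{and}\qquad
\theta:=\nu\,\|\eta^{(\nb)}\|_{S_\infty}^{p(1-p)}<1,
\end{equation}
then $X^{(n)}\to X_0$, and for all $n\ge\nb$,
\begin{equation}\label{eq:rate}
\|\eta^{(n+1)}\|_{S_\infty}\le\nu^{1/p}\|\eta^{(n)}\|_{S_\infty}^{2-p}
\qquad\text{and}\qquad
\|\eta^{(n+1)}\|_{S_p}\le\nu^{1/p}\|\eta^{(n)}\|_{S_p}^{2-p}.
\end{equation}
\end{theorem}

\begin{remark}[The theorem of K\"ummerle and Sigl]
In \cite[Theorem~11]{KS} it is also assumed that $\gamma<1$ and that
$\|\eta^{(\nb)}\|_{S_\infty}\le\zeta\sigma_r(X_0)$ for some $0<\zeta<1$. Both
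\eqref{eq:start} and \eqref{eq:rate} are stated there with
\[
\mu=2^{5p}(1+\gamma)^p
\Big(\frac{\gamma(3+\gamma)(1+\gamma)}{1-\gamma}\Big)^{2-p}
\Big(\frac{d-r}{r}\Big)^{2-\frac p2}r^p\,
\frac{\sigma_r(X_0)^{p(p-1)}}{(1-\zeta)^{2p}}\,\kappa^p
\]
in place of $\nu$, where $\kappa=\sigma_1(X_0)/\sigma_r(X_0)$. We have
\[
\frac{\mu}{\nu}
=\bigg(\frac{4\kappa\sqrt{d-r}}{(1+\gamma)(1-\zeta)^2}\bigg)^{p}
\bigg(\frac{3+\gamma}{(2+\gamma)(1-\gamma)}\bigg)^{2-p}>1 .
\]
So their hypotheses imply ours, and our conclusion implies theirs.
Theorem~\ref{thm:main} thus contains \cite[Theorem~11]{KS}, as well as the
local convergence statement \cite[Theorem~9(iii)]{KS}.
\end{remark}

\begin{remark}
Suppose only that $\Phi$ is injective on the matrices of rank at most $r$.
Then $\Null$ contains no nonzero matrix of rank at most $2r$, so $\beta_{2r}$
is bounded away from zero on the unit sphere of $\Null$. Hence the NSP of order
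$2r$ holds with some finite $\gamma$, and Theorem~\ref{thm:main} applies. As in
\cite{KS}, matrix completion is not covered.
\end{remark}

\subsection{Discussion and comparison with existing proofs}

The closest earlier argument is the original one in \cite[Section~6.3]{KS},
which is modeled on \cite[Theorem~7.9]{DDFG}. From these papers we keep the use
of the optimality condition and the passage from a weighted $\ell_2$-norm to an
$\ell_p$-quasi-norm by H\"older's inequality. From \cite{KS} we also take the
removal of the first $r$ rows and columns at the cost of rank $2r$, and the
idea of following the error in $S_p$ and $S_\infty$ together. The routine
estimates of Lemma~\ref{lem:nsp} appear there in essentially the same form. The
proofs differ in three places.

To bound $\W(X_0)$, the proof of \cite[Lemma~21]{KS} splits $X_0$ into four
blocks, estimates them separately, and applies Wedin's perturbation theorem
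\cite{Wedin} to the last one. This needs a spectral gap and introduces $\zeta$
and $\kappa$. Lemma~\ref{lem:upper} treats all entries at once and holds for
every $X$, however far from $X_0$.

For the lower bound on the weighted norm, the proof of \cite[Lemma~20]{KS}
splits the square root of a Kronecker sum and applies H\"older's inequality for
Schatten quasi-norms. Lemma~\ref{lem:lower} instead groups the entries by the
value of $\min(i,j)$, after which the computation for vectors applies.

Finally, the induction in \cite{KS} distinguishes which term attains the
minimum in \eqref{eq:eps}. One of the cases uses a reverse triangle inequality,
derived from the NSP and an extension of Mirsky's inequality to concave
functions, and this costs a power of $(1-\gamma)^{-1}$. Here Weyl's inequality
gives an invariant that passes directly through the minimum, and a single
estimate yields the rate in both norms.

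Later work establishes local rates for related algorithms. K\"ummerle \&
Mayrink Verdun \cite{KV} prove quadratic convergence for matrix completion with
a log-determinant objective and different weights; see also the thesis
\cite{K19}. K\"ummerle \& Maly \cite{KM} prove quadratic convergence for
matrices that are both row-sparse and of low rank, under a restricted isometry
property. Their constant is already free of the condition number. K\"ummerle,
Masak \& St\"oger \cite{KMS} obtain linear rates for a harmonic mean method
with $p=1$, a case in which Theorem~\ref{thm:main}, like its original, is not
informative.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Two estimates for the weight operator}

Fix $X\in\M$, $\epsilon>0$ and $1\le r<d$, and let $\W=\W_{X,\epsilon}$. The
change of coordinates $Z\mapsto U^*ZV$ preserves singular values and inner
products. In the next two proofs we may therefore assume that $X=\Sigma$ is
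diagonal and that $\W(Z)_{ij}=H_{ij}Z_{ij}$.

\begin{lemma}\label{lem:upper}
Every $X_0\in\M$ of rank $r$ satisfies
\[
\|\W(X_0)\|_F\le2\sqrt r\,\sigma_r(X_0)^{p-1}
\Big(1+\frac{\|X-X_0\|_{S_\infty}}{\epsilon}\Big)^{2-p}.
\]
\end{lemma}

\begin{proof}
Let $c=1+\|X-X_0\|_{S_\infty}/\epsilon$, $L=\diag(s_i^{-1})_{i\le d_1}$ and
$R=\diag(s_j^{-1})_{j\le d_2}$. Writing $X_0=X-(X-X_0)$ and using
$s_i\ge\max(\sigma_i(X),\epsilon)$, we see that $LX_0$ and $X_0R$ have spectral
norm at most $c$. Since $LX_0$ has rank $r$ and
$LX_0R=(LX_0)X_0^\dagger(X_0R)$,
\[
\|LX_0\|_F\le\sqrt r\,c,\qquad
\|LX_0R\|_F\le\sqrt r\,c^2/\sigma_r(X_0).
\]
By \eqref{eq:H}, $H_{ij}\le2\max(s_i,s_j)^{p-2}\le2s_i^{-1}s_j^{p-1}$, so that
\[
|\W(X_0)_{ij}|\le2\,|(LX_0)_{ij}|^{p}\,|(LX_0R)_{ij}|^{1-p}.
\]
Squaring, summing and applying H\"older's inequality gives
$\|\W(X_0)\|_F\le2\|LX_0\|_F^{p}\|LX_0R\|_F^{1-p}$, and the claim follows.
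\end{proof}

\begin{lemma}\label{lem:lower}
Every $Z\in\M$ satisfies
\[
\beta_{2r}(Z)^2\le\Big(2\sum_{k=r+1}^ds_k^p\Big)^{2-p}\langle Z,\W(Z)\rangle^p .
\]
\end{lemma}

\begin{proof}
For $1\le k\le d$, let $Z_k$ agree with $Z$ at the positions $(i,j)$ with
$\min(i,j)=k$ and vanish elsewhere. Then $Z=\sum_kZ_k$, and \eqref{eq:H} gives
$\sum_ks_k^{p-2}\|Z_k\|_F^2\le\langle Z,\W(Z)\rangle$. Each $Z_k$ is supported
on one row and one column. Hence it has rank at most two, and
$\|Z_k\|_{S_p}^p\le2^{1-p/2}\|Z_k\|_F^p$. As $Z_1+\dots+Z_r$ has rank at most
$2r$, we obtain from \eqref{eq:weyl}, \eqref{eq:triangle} and H\"older's
inequality, with all sums over $r<k\le d$,
\[
\beta_{2r}(Z)\le\Big\|\sum Z_k\Big\|_{S_p}^p
\le2^{1-\frac p2}\sum\|Z_k\|_F^p
\le\Big(2\sum s_k^p\Big)^{1-\frac p2}
\Big(\sum s_k^{p-2}\|Z_k\|_F^2\Big)^{\frac p2}.\qedhere
\]
\end{proof}

\subsection{Locally superlinear convergence}

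The null space property enters only through the following comparison of norms.

\begin{lemma}\label{lem:nsp}
Let $\Phi$ have the strong Schatten-$p$ NSP of order $2r$ with constant
$\gamma$, and put $a=(1+\gamma)^{p/2}\big(\frac{\gamma}{2r}\big)^{1-p/2}$. Then
every $Z\in\Null$ satisfies
\[
\|Z\|_{S_p}^p\le(1+\gamma)\beta_{2r}(Z)\qquad\text{and}\qquad
\|Z\|_{S_\infty}^p\le\|Z\|_F^p\le a\|Z\|_{S_p}^p .
\]
\end{lemma}

\begin{proof}
Let $\beta=\beta_{2r}(Z)$, and let $t$ be the root mean square of
$\sigma_1(Z),\dots,\sigma_{2r}(Z)$. The NSP gives $2rt^p\le\gamma\beta$. By
concavity, $\sum_{i\le2r}\sigma_i(Z)^p\le2rt^p$, which proves the first claim.
Since $\sigma_i(Z)\le t$ for $i>2r$,
\[
\|Z\|_F^2\le2rt^2+t^{2-p}\beta\le(1+\gamma)\,t^{2-p}\beta .
\]
Raising this to the power $p/2$ and using $t^p\le\gamma\beta/(2r)$, we get
$\|Z\|_F^p\le a\beta\le a\|Z\|_{S_p}^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
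For every $n\ge1$, the error $\eta^{(n)}$ lies in $\Null$ and differs from
$X^{(n)}$ by a matrix of rank $r$. So Lemma~\ref{lem:nsp} and \eqref{eq:weyl}
give
\begin{equation}\label{eq:always}
\|\eta^{(n)}\|_{S_p}^p\le(1+\gamma)\beta_{2r}(\eta^{(n)})
\le(1+\gamma)(d-r)\,\sigma_{r+1}(X^{(n)})^p .
\end{equation}
We show by induction that for all $n\ge\nb$,
\begin{equation}\label{eq:inv}
\|\eta^{(n)}\|_{S_\infty}\le\|\eta^{(\nb)}\|_{S_\infty}
\qquad\text{and}\qquad
\|\eta^{(n)}\|_{S_p}^p\le(1+\gamma)(d-r)\,(\epsilon^{(n)})^p ,
\end{equation}
and we obtain \eqref{eq:rate} along the way. For $n=\nb$, \eqref{eq:inv}
follows from \eqref{eq:start} and \eqref{eq:always}.

Assume \eqref{eq:inv} for some $n$. Write $X,\epsilon,\W,\eta$ for the
quantities of iteration $n$, and $\eta'=\eta^{(n+1)}$. We claim that
\begin{equation}\label{eq:key}
a\,\|\eta'\|_{S_p}^p\le\nu\,\|\eta\|_{S_\infty}^{p(2-p)} .
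\end{equation}
If $\epsilon=0$, then $\eta=0$ by \eqref{eq:inv}, the algorithm has stopped,
and $\eta'=0$. So we may assume that $\epsilon>0$ and $\eta'\ne0$. By
\eqref{eq:X}, the matrix $\W(X_0+\eta')$ is orthogonal to $\Null$, and in
particular to $\eta'$. Moreover,
$\epsilon\le\sigma_{r+1}(X)\le\|\eta\|_{S_\infty}$ by \eqref{eq:eps} and
\eqref{eq:weyl}. Lemma~\ref{lem:upper} therefore yields
\begin{equation}\label{eq:energy}
\langle\eta',\W(\eta')\rangle=-\langle\eta',\W(X_0)\rangle
\le8\sqrt r\,\sigma_r(X_0)^{p-1}
\Big(\frac{\|\eta\|_{S_\infty}}{\epsilon}\Big)^{2-p}\|\eta'\|_F .
\end{equation}
Next, $s_k^p\le\sigma_k(X)^p+\epsilon^p$, and $\beta_r(X)\le\|\eta\|_{S_p}^p$
by \eqref{eq:weyl}. With \eqref{eq:inv}, this gives
$\sum_{k=r+1}^ds_k^p\le(2+\gamma)(d-r)\epsilon^p$. Hence Lemmas~\ref{lem:nsp}
and~\ref{lem:lower} imply
\begin{align*}
\|\eta'\|_{S_p}^{2p}
&\le(1+\gamma)^2\big(2(2+\gamma)(d-r)\big)^{2-p}
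\big(\epsilon^{2-p}\langle\eta',\W(\eta')\rangle\big)^p\\
&\le\frac{\nu}{a^2}\,\|\eta\|_{S_\infty}^{p(2-p)}\,\|\eta'\|_F^p ,
\end{align*}
where the second line uses \eqref{eq:energy} and the definitions of $\nu$ and
$a$. Since $\|\eta'\|_F^p\le a\|\eta'\|_{S_p}^p$, this proves \eqref{eq:key}.

Now apply the inequality $\|Z\|_{S_\infty}^p\le a\|Z\|_{S_p}^p$ in
\eqref{eq:key}, either to $\eta'$ on the left or to $\eta$ on the right. We get,
for $q=\infty$ and $q=p$ respectively,
\begin{equation}\label{eq:both}
\|\eta'\|_{S_q}^p\le\nu\,\|\eta\|_{S_\infty}^{p(1-p)}\,\|\eta\|_{S_q}^p
\le\theta\,\|\eta\|_{S_q}^p .
\end{equation}
The first inequality gives \eqref{eq:rate}, because
$\|\eta\|_{S_\infty}\le\|\eta\|_{S_q}$. The second shows that neither norm of
the error increases. Thus the first half of \eqref{eq:inv} holds for $n+1$, and
$\|\eta'\|_{S_p}^p\le(1+\gamma)(d-r)\epsilon^p$. By \eqref{eq:always}, the last
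bound also holds with $\sigma_{r+1}(X^{(n+1)})$ in place of $\epsilon$. It
therefore holds with their minimum $\epsilon^{(n+1)}$, which completes the
induction. Finally, \eqref{eq:both} and $\theta<1$ imply $\eta^{(n)}\to0$.
\end{proof}

\begin{remark}
The harmonic mean was used only through \eqref{eq:H}, so
Theorem~\ref{thm:main} holds for any weights $H_{ij}$ within those bounds. The
one-sided weights $H_{ij}=s_i^{p-2}$, and their arithmetic mean with
$s_j^{p-2}$, violate the upper bound when $s_i$ is much smaller than $s_j$.
This is where the argument breaks down for them, in agreement with
\cite[Remark~22]{KS}.
\end{remark}

\appendix
\section{The two singular value inequalities}\label{app}

The following arguments are standard. Inequality \eqref{eq:weyl} is immediate
from the formula $\sigma_i(B)=\min\{\|B-E\|_{S_\infty}:\rank(E)<i\}$.

For $p=1$, \eqref{eq:triangle} is the triangle inequality of the nuclear norm.
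For $p<1$, merge the singular value decompositions of $A$ and $B$ into
$A+B=\sum_ic_ix_iy_i^*$, with unit vectors $x_i,y_i$ and
$c_1\ge c_2\ge\dots\ge0$. By \eqref{eq:weyl} and the case $p=1$, we have
$\sum_{i>k}\sigma_i(A+B)\le\sum_{i>k}c_i$ for all $k\ge0$. Adding $kt$ and
minimizing over $k$ gives $\sum_i\min(\sigma_i(A+B),t)\le\sum_i\min(c_i,t)$ for
all $t>0$. Now integrate, using
$x^p=p(1-p)\int_0^\infty\min(x,t)\,t^{p-2}\,dt$.

\end{document}
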